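# HIDDEN CONVEXITY AND GLOBAL OPTIMALITY CONDITIONS FOR NONLINEAR DIFFUSION CONTROLLED BY CONDUCTORS AND INSULATORS IN DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

We study the equation $\partial_t x=\operatorname{div}a(t,z,Dx,u)$ with bounded initial data. The control ranges over a compact set of monotone materials, which contains arbitrarily poor conductors. In dimension $N\ge3$ we prove that the limits of state-control pairs form a convex set of measures, described completely by the local entropy inequalities. Consequently, Lagrange problems with nonconvex costs and strictly feasible endpoint constraints have no duality gap. An approximate minimum principle is necessary and sufficient for global optimality, and the $L^2$-closure of the set reachable from a given state is convex. An example shows that a duality gap can occur for $N=2$.

AMS No.: 49K20, 49J45, 49N15, 93B03

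KEYWORDS: control in the coefficients, monotone operator, Young measure, duality, minimum principle, reachable set

## 1. INTRODUCTION

Lions [10] studied distributed systems whose initial state is known only to lie in a given set, and Ledzewicz [9] treated nonlinear versions with terminal data. Papageorgiou [14] allowed coupled endpoint constraints and a control entering the monotone operator nonlinearly. His model is the equation $\partial_tx=\operatorname{div}a(t,z,Dx,u)$, with a bound on $\|u(t)\|_1$ and with $x(0),x(b)$ confined to balls. His aim was a set of conditions that is both necessary and sufficient for optimality.

First order conditions cannot achieve this, because the dynamics are not convex; see Remark (1) in section 3. Lou [12] obtained sharper necessary conditions for semilinear equations with controls in the leading term. Münch, Pedregal and Periago [13] relaxed a two-phase design problem for the heat equation. Neither approach yields a convex problem.

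For ordinary differential equations, global optimality can be certified by subsolutions of the Hamilton-Jacobi equation (Krotov [7]), and approximate certificates always exist (Vinter [17]). For a parabolic equation, the corresponding subsolutions are functions of infinitely many variables. Korda, Henrion and Lasserre [5] proposed instead linear relaxations in measures of finitely many variables, and it is a central question when such relaxations are exact. Korda and Ríos-Zertuche [6] proved exactness for scalar unknowns under first order constraints and convexity in the gradient. They found gaps for vector unknowns and for integral constraints. Lebarbé et al. [8] proved exactness of the measure formulation of semilinear parabolic equations. These results do not cover controls in the principal part.

We show that the model of [14] has an exact linear relaxation in finitely many variables, under two structural assumptions: $N\ge3$, and the controller may use arbitrarily poor conductors. Each individual control still gives a uniformly parabolic equation. The conductivities are bounded above, the flux may be nonlinear and anisotropic, and the cost need not be convex in any variable. We assume that the initial data are bounded and that the flux is continuous in $(t,z)$.

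Theorem 3.4 identifies all limits of state-control pairs. Theorem 3.5 gives the necessary and sufficient conditions, with approximate multipliers as in [17]. Theorem 3.6 decides which pairs of endpoints can be joined approximately. Theorem 4.2 shows that the duality fails in the plane.

The main construction fills the domain with many interpenetrating bodies. They are insulated from one another, and each conducts its own flux as efficiently as if the others were absent. Several ingredients are known:

- Iterated lamination comes from homogenization theory [15]; see [3] for divergence free fields.
- Thin fibres that avoid one another in three dimensions are used in [2].
- Rearrangement by pure diffusion is the principle of the counterflow heat exchanger; see also [4].
- The subgraph function and the defect measure come from kinetic formulations [11].

## 2. PRELIMINARIES

Let $T=[0,b]$, and let $Z\subset\mathbb R^N$ be a bounded domain with smooth boundary $\Gamma$. The operators $D$ and $\operatorname{div}$ act in $z\in Z$. States belong to
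$$W(T)=\{x\in L^2(T;H^1_0(Z)):\partial_tx\in L^2(T;H^{-1}(Z))\}.$$
Fix $M>0$ and put $I=[-M,M]$ and $I'=[-M-1,M+1]$. The letter $k$ stands for a value of the state, and $c$ for a constant that may change from line to line.

Let $K$ be a compact metric space. A *Young measure* on $Z\times K$ is a nonnegative measure $\nu=dz\otimes\nu_z$ whose first marginal is Lebesgue measure. We write $\langle g,\nu\rangle=\int g\,d\nu$. We recall three facts from [16]:

- Young measures form a convex, weakly compact, metrizable set.
- The map $\nu\mapsto\langle g,\nu\rangle$ is continuous for every bounded Carathéodory integrand $g$.
- Every $\nu$ is *generated* by functions $y_n:Z\to K$, meaning that $dz\otimes\delta_{y_n(z)}\to\nu$.

The same holds with $T\times Z$ in place of $Z$. For $K\subseteq I'$ we put $\chi_\nu(z,k)=\nu_z((k,\infty))$, and for a function $y$ we put $\chi_y(z,k)=1_{\{y(z)>k\}}$.

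We also use the lopsided minimax theorem [1, section 6.2]. Let $X$ be a convex subset of a locally convex space and let $Y$ be a convex set. Let $\mathcal L:X\times Y\to\mathbb R$ be convex and lower semicontinuous in its first variable and concave in its second. If $\mathcal L(\cdot,y)$ has compact sublevel sets for some $y$, then $\inf_X\sup_Y\mathcal L=\sup_Y\inf_X\mathcal L$.

## 3. OPTIMALITY CONDITIONS

Our problem is
$$
\left\{\begin{array}{c}
J(x,u)=\displaystyle\int_0^b\!\!\int_Z l(t,z,x,u)\,dz\,dt+K_0(x)\to\inf\\[2mm]
\text{s.t. }\ \partial_tx=\operatorname{div}a(t,z,Dx,u),\quad x|_\Gamma=0,\\[1mm]
(x(0),x(b))\in C,\quad u(t)\in U(t)\ \text{a.e.}
\end{array}\right\}\tag{1}
$$
Here, for $0\le j\le j_0$,
$$K_j(x)=\int_Z\big(g^0_j(z,x(0,z))+g^b_j(z,x(b,z))\big)\,dz .$$
We make the following assumptions.

**H(a):** *$V$ is a compact metric space, $\kappa:V\to[0,1]$ and $a:T\times\bar Z\times\mathbb R^N\times V\to\mathbb R^N$ are continuous, and*

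(a) $(a(t,z,\xi,v)-a(t,z,\xi',v))\cdot(\xi-\xi')\ge\kappa(v)|\xi-\xi'|^2$,

(b) $|a(t,z,\xi,v)|\le c\,\kappa(v)|\xi|$,

(c) *the functions $(t,z)\mapsto a(t,z,\xi,v)/|\xi|$, for $\xi\ne0$ and $v\in V$, are equicontinuous,*

(d) *$V_+=\{\kappa>0\}$ is dense in $V$, and $\kappa(v_\circ)=0$ for some $v_\circ\in V$.*

**H(U):** *$U(t)=\{u:Z\to V\text{ measurable}:\int_Z\gamma(u)\,dz\le r(t)\}$, where $\gamma\ge0$ and $r>0$ are continuous and $\gamma(v_\circ)=0$.*

**H(l):** *$l:T\times Z\times I\times V\to\mathbb R$ and $g_j^0,g_j^b:Z\times I\to\mathbb R$ are bounded, measurable in $(t,z)$ and continuous in $(k,v)$.*

**H(C):** *The endpoint constraint is $\underline x\le x(0)\le\overline x$ and $K_j(x)\le0$ for $1\le j\le j_0$, with measurable $\underline x,\overline x:Z\to I$. Some admissible pair has $K_j(x)<0$ for all $j\ge1$.*

The cases $\gamma=0$, $j_0=0$ and $\underline x=\overline x$ are allowed. We fix one conducting material $v_*\in V_+$.

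A *control* is a measurable map $u:T\times Z\to V$ with $u(t)\in U(t)$ a.e. and $\operatorname{ess\,inf}\kappa(u)>0$. A control and an initial value in $L^2(Z)$ determine a unique state $x\in W(T)$, by theorem 30.A of [18]. A state-control pair is *admissible* if it satisfies the endpoint constraint.

Testing with monotone functions of the state gives
$$\|x(t)\|_\infty\le\|x(0)\|_\infty,\qquad \iint\kappa(u)|Dx|^2\le\tfrac12\|x(0)\|_2^2 .$$
For $\varepsilon>0$ put $\omega(s)=\frac12((|s|-\varepsilon)^+)^2$ and $d_\varepsilon(y,y')=\int_Z\omega(y-y')\,dz$. If two states $x,x'$ have the same control, then $\|x-x'\|_1$ and $d_\varepsilon(x,x')$ are nonincreasing in time.

We shall also compare states with approximate solutions. Let $x$ be a state and $y$ a Lipschitz function of $(t,z)$, both with values in $I'$, and suppose that $|y|\le\varepsilon$ on $\Gamma$. For every smooth vector field $s$ on $\bar Z$,
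$$
\frac d{dt}d_\varepsilon(x,y)\le\int_Z\frac{|s-a(t,z,Dy,u)|^2}{4\kappa(u)}\,dz+|I'|\,\|\partial_ty-\operatorname{div}s\|_1 .\tag{2}
$$
To see this, test with $\omega'(x-y)\in H_0^1(Z)$, and use H(a)(a), Young's inequality and $0\le\omega''\le1$.

Let $\mathcal A$ be the cone of smooth functions $\Phi(t,z,k)$ on $T\times\bar Z\times I$ such that $\Phi_{kk}<0$ everywhere and $\Phi_k=0$ on $T\times\Gamma\times\{0\}$. Put
$$L_\Phi(t,z,k,\xi,v)=\Phi_t-a(t,z,\xi,v)\cdot(D\Phi_k+\Phi_{kk}\xi).$$
For a state with values in $I$, the chain rule gives
$$
\int_Z\Phi(b,z,x(b))\,dz-\int_Z\Phi(0,z,x(0))\,dz=\iint L_\Phi(t,z,x,Dx,u)\,dz\,dt.\tag{3}
$$

Let $\widehat{\mathbb R}^N=\mathbb R^N\cup\{\infty\}$. At $\xi=\infty$ we define the flux terms of $L_\Phi$, and also $\kappa(v)|\xi|^2$, to be $+\infty$ if $\kappa(v)>0$ and $0$ if $\kappa(v)=0$. Since $L_\Phi-\Phi_t\ge c^{-1}\kappa|\xi|^2-c\kappa$, the extended function $L_\Phi$ is lower semicontinuous.

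A *relaxed process* consists of Young measures $\nu_0,\nu_b$ on $Z\times I$ and $\mu$ on $(T\times Z)\times(I\times\widehat{\mathbb R}^N\times V)$ such that
$$
\langle L_\Phi,\mu\rangle\le\langle\Phi(b),\nu_b\rangle-\langle\Phi(0),\nu_0\rangle\quad\text{for all }\Phi\in\mathcal A,\tag{4}
$$
$$
\langle\lambda\gamma,\mu\rangle\le\int_0^b\lambda r\,dt\quad\text{for all }0\le\lambda\in C(T).\tag{5}
$$
Conditions (4) are the local entropy inequalities. They force $\langle\kappa|\xi|^2,\mu\rangle<\infty$, and they extend by approximation to functions with $\Phi_{kk}\le0$. Nothing in the definition says that $\xi$ is a gradient.

Relaxed processes form a compact convex set. By (3), this set contains every state-control pair with $|x(0)|\le M$. Let $\bar\mu$ be the projection of $\mu$ that forgets $\xi$. We say that pairs $(x_n,u_n)$ *converge* to a relaxed process if $x_n(0)$, $x_n(b)$ and $(x_n,u_n)$ generate $\nu_0$, $\nu_b$ and $\bar\mu$.

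Three auxiliary results are needed. The first says that the fine structure of a state can be rearranged in arbitrarily short time.

**PROPOSITION 3.1** *Assume H(a), H(U) and $N\ge3$. Let $0\le t_0<t_1\le b$, and let $y_n,y_n':Z\to I'$ generate $\nu,\nu'$. Then there are controls on $[t_0,t_1]$ whose states with $x_n(t_0)=y_n$ satisfy*
$$\limsup_n\|x_n(t_1)-y_n'\|_1\le\|\chi_\nu-\chi_{\nu'}\|_1 .$$

*Proof* Say that $y$ *leads to $y'$ in time $\tau$ with error $e$* if, on every subinterval of $T$ of length $\tau$, the states reachable from $y$ come within $L^1$-distance $e'$ of $y'$ for every $e'>e$. By the $L^1$-contraction, times and errors add under concatenation.

*Step 1: averaging.* Let $S_1,\dots,S_p$ be open sets with null boundaries and pairwise disjoint closures in $Z$. Assume that each satisfies the Poincaré inequality $\int_{S_j}|w-\text{mean}|^2\le P\int_{S_j}|Dw|^2$. Assume also that their union $S$ satisfies $\gamma(v_*)|S|<\min r$. Let $y'$ equal the mean $k_j$ of $y$ on each $S_j$, and equal $y$ elsewhere. We claim that $y$ leads to $y'$ in time $\tau$ with error $c(P/\tau)^{1/2}$.

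Take $u=v_*$ on $S$ and $u=v$ elsewhere, and let $v\to v_\circ$ in $V_+$. By the energy bound, the flux outside $S$ tends to zero in $L^2$. Let $0\le\zeta\in C_c^\infty(Z)$ be constant on each $S_j$, and test with $\zeta$ and $\zeta(x-k)$ for a constant $k$. Between any two times, $\int\zeta x$ changes by $o(1)$ and $\int\zeta(x-k)^2$ increases by at most $o(1)$.

Taking $\zeta=0$ on $S$, we find that the final state tends to $y$ outside $S$, weakly and hence strongly in $L^2$. Now take $\zeta$ close to $1_{S_j}$. The mean of $x(t)$ on $S_j$ tends to $k_j$ uniformly in $t$, and $E(t)=\sum_j\int_{S_j}(x-k_j)^2$ is nonincreasing up to $o(1)$. The Poincaré inequality gives $\int E\,dt\le cP+o(1)$. So the final value of $E$ is at most $cP/\tau+o(1)$, which proves the claim.

With $S=\emptyset$, the claim says that we may wait for any length of time with error zero.

*Step 2: permutations.* Take finitely many disjoint open cubes of side $h$ in $Z$, called cells, and divide each into $L^N$ equal cubic blocks. Suppose that $y$ is constant on blocks and that $y'$ arises by permuting the blocks within each cell. We claim that, for large $L$,
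$$y\text{ leads to }y'\text{ in time }h^2L^{21N+2}\text{ with error }c/L.\tag{6}$$

In each cell, at most $L^N$ exchanges of two blocks are required. To exchange two blocks, divide each into $n=L^N$ equal cubic grains, called $A_1,\dots,A_n$ and $B_1,\dots,B_n$. For $i=1,\dots,n$ in turn, average $A_i$ successively with $B_1,\dots,B_n$.

Normalize the initial values to $1$ on the $A_i$ and $0$ on the $B_j$. The value produced by the contact of $A_i$ with $B_j$ satisfies
$$p_{ij}=\tfrac12(p_{i,j-1}+p_{i-1,j}),\qquad p_{i0}=1,\quad p_{0j}=0 .$$
The final value $p_{in}$ of $A_i$ is therefore the probability of at least $n$ heads in $n+i-1$ fair tosses. By Hoeffding's inequality, it is at most $e^{-(n-i)^2/4n}$. Conservation of heat then gives
$$\sum_j(1-p_{nj})=\sum_ip_{in}\le c\sqrt n .$$
Thus at most $L^{3N}$ contacts in each cell realize the permutation, with total error $cL^{-N/2}$.

To perform a contact, join the two grains within their cell by a chain of at most $NL^6$ face-adjacent cubes from the grid of side $hL^{-6}$. The chain has relative volume at most $NL^{6-6N}\le NL^{-3N-1}$. Including it in the average causes an error of the same order.

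The interior of a face-connected union of $q$ cubes of side $\ell$ has Poincaré constant at most $c\ell^2q^2$, as one sees by comparing the means on adjacent cubes. So here $P\le ch^2L^{12N}$. A homothety of ratio close to $1$ about the centre of each cell separates the closures, at arbitrarily small extra error.

Apply Step 1 in all cells at once, with $\tau=h^2L^{18N+2}$. The conductor occupies little volume when $L$ is large, so H(U) is respected. Each round of contacts has error $cL^{-3N-1}$, and (6) follows.

*Step 3: all scales.* Let $Z_j$ be the union of the dyadic cubes of side $2^{-j}$ contained in $Z$. For $i\ge j$, define $y^i$ by rearranging $y$ into a nondecreasing function of $z_1$ on each dyadic subcube of $Z_j$ of side $2^{-i}$. Rearrangement is an $L^1$-contraction, so approximation by continuous functions shows that $y^i\to y$ in $L^1$.

Take the cubes of side $2^{-i}$ as cells, and let $L=2i^2$. By monotonicity, $y^{i+1}$ is within $c/L$ of a function $w$ that is constant on blocks. In each cell, sort the values of $w$ according to the lexicographic order of the blocks. The result is within $c/L$ of the monotone rearrangement of $w$, and hence of $y^i$.

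By (6), each of $y^i,y^{i+1}$ leads to the other in time $4^{-i}(2i^2)^{21N+2}$ with error $c/i^2$. Both series converge. So each of $y,y^j$ leads to the other, with a time and an error that tend to zero as $j\to\infty$, uniformly in $y$.

Finally, summing over the cubes $Q$ of $Z_j$,
$$\|y_n^j-y_n'^{\,j}\|_{L^1(Z_j)}=\sum_Q\int_{I'}\Big|\int_Q(\chi_{y_n}-\chi_{y_n'})\,dz\Big|\,dk .$$
The limit of this as $n\to\infty$ is at most $\|\chi_\nu-\chi_{\nu'}\|_1$. Since $|Z\setminus Z_j|\to0$, it remains to let $j\to\infty$ slowly with $n$. *Q.E.D.*

The next result is the geometric core of the paper. It is where $N\ge3$ is essential.

**PROPOSITION 3.2** *Let $N\ge3$. Let $\theta_1,\dots,\theta_p\ge0$ be measurable with $\sum\theta_i=1$. Let the vector fields $w_i$ and the functions $f_i$ be smooth on $\bar Z$, with*
$$\operatorname{div}(\theta_iw_i)=\theta_if_i\quad\text{in }\mathcal D'(Z).$$
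*Then for each $n$ there are pairwise disjoint compact sets $S_i^n\subset\bar Z$ and smooth fields $s_i^n$ on $\bar Z$, supported in $S_i^n$, such that $1_{S_i^n}\rightharpoonup\theta_i$ weakly in $L^2$ and*
$$\|s_i^n-1_{S_i^n}w_i\|_2+\|\operatorname{div}s_i^n-1_{S_i^n}f_i\|_2\to0 .$$
*For those $i$ for which $w_i$ and $f_i$ vanish near $\Gamma$, we can take $S_i^n\subset Z$.*

*Proof* *Step 1: lamination.* On $L^2(Z;\mathbb R^p)$ consider the norm
$$\|\vartheta\|_w=\sum_i\big(\|\vartheta_i\|_{H^{-1}}+\|\operatorname{div}(\vartheta_iw_i)\|_{H^{-1}}\big)\le c\|\vartheta\|_2 .$$
We show that $\theta$ is a $\|\cdot\|_w$-limit of partitions $(1_{E_1},\dots,1_{E_p})$. By induction it suffices to prove the following for $q\ge2$. A simplex-valued $\vartheta$ with at most $q$ nonzero components at each point is a limit of such functions with at most $q-1$ nonzero components.

By $L^2$-approximation we may assume that $\vartheta$ is constant on each cube $Q$ of a grid, which can be refined at will. Suppose that $\vartheta_i,\vartheta_j>0$ on $Q$ with $i\ne j$, and fix $z_Q\in Q\cap Z$. Since $N\ge3$, there is a unit vector $e$ orthogonal to both $w_i(z_Q)$ and $w_j(z_Q)$.

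Let $\varphi$ be a periodic function of mean zero that takes only the values $-\vartheta_i$ and $\vartheta_j$. On $Q$, add $\varphi_n(z)=\varphi(ne\cdot z)$ to $\vartheta_i$ and subtract it from $\vartheta_j$. This removes one component at every point of $Q$.

We have $1_Q\varphi_n\rightharpoonup0$ in $L^2$, and so $1_Q\varphi_n\to0$ in $H^{-1}$. For smooth $\zeta$, likewise,
$$\operatorname{div}\big(\zeta\varphi_nw_i(z_Q)\big)=\varphi_n\,w_i(z_Q)\cdot D\zeta\to0\quad\text{in }H^{-1}.$$
By $L^2$-approximation, the left side also tends to zero for $\zeta=1_Q$. The same holds for the index $j$. The total error from freezing the fields on all the cubes is at most $c$ times the mesh of the grid. This completes the induction.

Now approximate the partitions from inside. We obtain sequences $\psi_i\in C_c^\infty(Z;[0,1])$, with the index $n$ suppressed, whose supports $H_i$ are disjoint and which satisfy
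$$\|\psi-\theta\|_w\to0,\qquad\|\psi_i-1_{H_i}\|_2\to0 .$$
In particular,
$$F_i:=\psi_if_i-\operatorname{div}(\psi_iw_i)\to0\quad\text{in }H^{-1}(Z).$$

Solving a Dirichlet problem for the Laplacian, we can write $F_i=\operatorname{div}e_i+d_i$, where $e_i,d_i$ are smooth on $\bar Z$ and tend to zero in $L^2$. If $w_i,f_i$ vanish near $\Gamma$, multiplication by a fixed cutoff makes $e_i$ compactly supported in $Z$. Extend the $e_i$ smoothly beyond $\bar Z$.

*Step 2: disjoint networks carrying the corrections $e_i$.* Choose smooth, nonnegative, 1-periodic functions $\beta_0,\dots,\beta_p$ of mean one with pairwise disjoint supports. We require that $\beta_0\le2$ and that $\beta_0$ be close to $1$ in $L^2(0,1)$. Put $\pi_i(s)=\int_0^s\beta_i$ and, for $h>0$,
$$\Pi_i(z)=\big(h\pi_i(z_j/h)\big)_{j=1}^N,\qquad B_i(z)=\prod_j\beta_i(z_j/h).$$
For a vector field $w$, define the fields $P_iw$ and $q_i$ by
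$$(P_iw)_j=w^{(j)}(\Pi_i(z))\prod_{j'\ne j}\beta_i(z_{j'}/h),$$
$$(q_i)_j=h\,(\pi_0-\pi_i)(z_j/h)\prod_{j'<j}\beta_i(z_{j'}/h)\prod_{j'>j}\beta_0(z_{j'}/h),$$
where $w^{(j)}$ is the $j$-th component of $w$. Both $\Pi_i(z)-z$ and $q_i$ are $O(h)$. Differentiation and a telescoping sum give
$$\operatorname{div}P_iw=B_i\,(\operatorname{div}w)\circ\Pi_i,\qquad\operatorname{div}q_i=B_0-B_i .$$

Set $s_i=P_0(\psi_iw_i)+P_ie_i+F_iq_i$. Then
$$
\begin{aligned}
\operatorname{div}s_i&=B_0\operatorname{div}(\psi_iw_i)+B_i(F_i-d_i)+F_i(B_0-B_i)+O(h)\\
&=B_0\psi_if_i-B_id_i+O(h).
\end{aligned}
$$
Choose first the $\beta_i$, then $n$ large, and then $h$ small. This makes $s_i-\psi_iw_i$ and $\operatorname{div}s_i-\psi_if_i$ arbitrarily small in $L^2$.

It remains to locate the supports. Let $R_i$ be the set where at least $N-1$ of the numbers $z_j/h$ lie in $\operatorname{supp}\beta_i$. Let $R_i'\supset R_i$ be the set where at least $N-1$ of them lie in $\operatorname{supp}\beta_0\cup\operatorname{supp}\beta_i$. Because $2(N-1)>N$, we have $R_i\cap R'_{i'}=\emptyset$ for $i\ne i'$.

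Let $H_i^h$ and $G_i^h$ be suitable closed $O(h)$-neighbourhoods of $H_i$ and $\operatorname{supp}e_i$ in $\bar Z$. Then $s_i$ is supported in
$$S_i=(H_i^h\cap R_i')\cup(G_i^h\cap R_i).$$
For small $h$ these sets are disjoint, and they avoid $\Gamma$ in the cases required. Since $\operatorname{supp}\beta_0$ has almost full measure, the symmetric difference of $S_i$ and $H_i$ has arbitrarily small measure. A diagonal choice finishes the proof. *Q.E.D.*

Next we regularize relaxed processes. For $0<\varepsilon<1$, an *$\varepsilon$-mixture* is a finite family $(\rho_i,\sigma_i,\xi_i,v_i)$, $0\le i\le p$, with the following properties:

- $\xi_i\in\mathbb R^N$ and $v_i\in V_+$ are constants.
- The densities $\rho_i>0$ and the vector fields $\sigma_i$ are smooth on $T\times\bar Z\times I'$, and $\sum_i\int_{I'}\rho_i\,dk=1$.
- Every $\sigma_i$ vanishes for $k$ near the ends of $I'$. For $i\ge1$ it also vanishes for $z$ near $\Gamma$.
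- $\xi_0=0$, and $\sigma_0=0$ for $|k|\ge\varepsilon/2$.

With $\chi=\sum_i\int_k^{M+1}\rho_i$, the *residual* and the *defect* of the mixture are
$$\mathcal E=\partial_t\chi-\sum_i(\operatorname{div}\sigma_i+\xi_i\cdot\partial_k\sigma_i),\qquad
\mathcal D=\sum_i\iiint\frac{|\sigma_i-\rho_i\,a(t,z,\xi_i,v_i)|^2}{\kappa(v_i)\rho_i}.$$

**PROPOSITION 3.3** *Assume H(a) and H(U). For every relaxed process there is a sequence of $\varepsilon$-mixtures along which $\varepsilon$, $\|\mathcal E\|_1$, $\mathcal D$, $\|\chi(0)-\chi_{\nu_0}\|_1$ and $\|\chi(b)-\chi_{\nu_b}\|_1$ tend to zero and $\sum_i\rho_i\otimes\delta_{v_i}\to\bar\mu$. Each mixture can be taken to satisfy*
$$\sum_i\gamma(v_i)\iint\rho_i(t,z,k)\,dz\,dk<r(t)\quad\text{for all }t\in T.\tag{7}$$

*Proof* The *idle* process keeps the distribution $\nu_0$ and has $\xi=0$, $v=v_\circ$. By mixing in a small multiple of it, we may assume that (5) holds with $r$ decreased by a positive constant. We may also put $\xi=0$ wherever $\kappa(v)=0$.

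Attach to $\mu$ an extra coordinate $\sigma$, initially equal to $a(t,z,\xi,v)$. We shall modify $\mu$ several times, with $\sigma$ playing the role of the flux. The defect of a modified measure is $\int_{\{\kappa>0\}}|\sigma-a|^2\kappa^{-1}\,d\mu$.

*Step 1: time.* Fix a small $\eta>0$. Compress $T$ affinely onto $[2\eta,b-2\eta]$, multiplying the measure by $1-4\eta/b$ and dividing $\sigma$ by the same number. Extend the process idly to all $t\in\mathbb R$, by $\nu_0$ on the left and by $\nu_b$ on the right. Then mollify in $t$ with radius $\eta$.

The distributions at times $0$ and $b$ are still $\nu_0$ and $\nu_b$. By H(a)(b) and dominated convergence, the defect tends to zero with $\eta$.

Write $[F]$ for the projection of $F\mu$ to the variables $(t,z,k)$, and let $\chi$ be the $[1]$-mass above the level $k$. Extend everything by zero for $z\notin Z$, and consider the compactly supported distribution
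$$\Lambda=\partial_t\chi-\operatorname{div}[\sigma]-\partial_k[\sigma\cdot\xi]\quad\text{on }\mathbb R\times\mathbb R^N\times\mathbb R .$$
Inequality (4), with $\Phi_k=\phi$, says that $\langle\Lambda,\phi\rangle\ge0$ whenever $\phi_k\le0$ and $\phi=0$ on $\mathbb R\times\Gamma\times\{0\}$. Hence the formula $\langle m,\psi\rangle=\langle\Lambda,-\int_0^k\psi\rangle$ defines a nonnegative measure $m$, supported in $T\times\bar Z\times I$. Splitting off the value of a test function at $k=0$, we get
$$\partial_t\chi=\operatorname{div}[\sigma]+\partial_k\big([\sigma\cdot\xi]+m\big)+q\otimes\delta_0,\qquad q=\partial_t\tilde x-\operatorname{div}\tilde\sigma.\tag{8}$$
Here $\tilde x(t,z)$ and $\tilde\sigma(t,z)$ are the means of $k$ and $\sigma$. Both $\partial_t\tilde x$ and $\tilde\sigma$ belong to $L^2$. Testing with $\pm\phi(t,z)$ compactly supported in $\mathbb R\times Z$ shows that $q=0$ there.

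*Step 2: space and level.* Extend the inner normal of $\Gamma$ to a smooth compactly supported field $\mathbf n$, and put $\Psi(z)=z+h\mathbf n(z)$. Push $\mu$ forward by
$$(z,\xi,\sigma)\mapsto(\Psi(z),(D\Psi)^{-T}\xi,D\Psi\,\sigma).$$
This preserves $\sigma\cdot\xi$, and it preserves (8) once $m$ and $q$ are pushed forward too. Then mollify in $z$ with radius $h^2$, and in $k$ with a kernel $\varrho$ supported in $(-\varepsilon/2,\varepsilon/2)$.

All terms of (8) are now smooth and supported away from $\Gamma$, and the last one reads $q_h(t,z)\varrho(k)$. The $(t,z)$-marginal has a density that is independent of $t$, is at most $1+ch$, and tends to $1$ in $L^1$ as $h\to0$. The defect changes by $o(1)$ as $h\to0$.

The transformed versions of $\partial_t\tilde x$ and $\tilde\sigma$ converge in $L^2$ to the original ones. So $q_h\to0$ in $L^2(T;H^{-1}(Z))$. Solving a Dirichlet problem for each $t$ gives $q_h=\operatorname{div}e_h$, with $e_h$ smooth on $T\times\bar Z$ and $\|e_h\|_2\to0$. We take $h$ small in terms of $\eta$ and $\varepsilon$.

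*Step 3: finitely many materials.* Partition the $(\xi,v)$-space into finitely many Borel sets with representatives $(\xi_i,v_i)\in\mathbb R^N\times V_+$, $i\ge1$. Let $\rho_i$ and $\sigma_i$ be the corresponding parts of $[1]$ and $[\sigma]$.

On a large compact subset of $\mathbb R^N\times V_+$, take the pieces small. On the complement, take them small in $v$ only, and set $\xi_i=0$ and $\sigma_i=0$ instead.

Recall that $\kappa|\xi|^2$ is integrable and that all these functions are convolutions with a fixed smooth kernel. Hence $\sum\sigma_i$ and $\sum\xi_i\cdot\sigma_i$ approximate $[\sigma]$ and $[\sigma\cdot\xi]$ arbitrarily well in $C^1$. By Jensen's inequality and the continuity of $a$, these components contribute to $\mathcal D$ at most the previous defect plus an arbitrarily small amount.

*Step 4: the measure $m$.* Fix a unit vector $e$ and a small $\eta'>0$. By H(a), there are smooth fields $A_R(t,z)$, bounded in $C^1$ uniformly in $R\ge1$, with
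$$|A_R-R^{-1}a(t,z,Re,v_*)|\le\eta',\qquad A_R\cdot e\ge\kappa(v_*)/2 .$$
Add the component
$$\xi_p=Re,\qquad v_p=v_*,\qquad\rho_p=\frac m{R^2A_R\cdot e},\qquad\sigma_p=R\rho_pA_R .$$
Then $\xi_p\cdot\sigma_p=m$, while $\rho_p$ and $\sigma_p$ tend to zero in $C^1$ as $R\to\infty$. This component contributes at most $c\eta'^2\int m$ to $\mathcal D$.

*Step 5: normalization.* Multiply all the densities and fluxes constructed so far by $1-\eta$, and add a very small positive constant to each density. Finally put
$$\xi_0=0,\qquad v_0=v_*,\qquad\sigma_0=(1-\eta)e_h\varrho,$$
and determine $\rho_0$, independent of $k$, by the normalization.

For $h$ small and $R$ large we have $\rho_0\ge\eta/(2|I'|)$, and the mass of $\rho_0$ at each time is at most $2\eta|Z|$. Moreover $\partial_t\rho_0=O(R^{-2})$. This component contributes at most $c_\varepsilon\|e_h\|_2^2/\eta$ to $\mathcal D$, which is small by the choice of $h$.

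By (8), $\|\mathcal E\|_1$ is arbitrarily small. The modifications change $\bar\mu$ only slightly in the weak topology, and they change $\chi(0)$ and $\chi(b)$ only slightly in $L^1$. Finally, (7) follows from the margin created at the start and the uniform continuity of $r$ and $\gamma$. *Q.E.D.*

We can now describe the closure of the control system.

**THEOREM 3.4** *Assume H(a), H(U) and $N\ge3$.*

(i) *Every sequence of state-control pairs with $|x_n(0)|\le M$ has a subsequence that converges to a relaxed process.*

(ii) *Let $(\mu,\nu_0,\nu_b)$ be a relaxed process, and let $x_{0n}:Z\to I$ be any sequence that generates $\nu_0$. Then there are controls $u_n$ such that the pairs $(x_n,u_n)$ with $x_n(0)=x_{0n}$ converge to this process.*

*Proof* Part (i) is the compactness noted above. For (ii), fix a mixture from Proposition 3.3 and divide $T$ into intervals of small length $\tau$. Constants in $O(\cdot)$ may depend on the mixture.

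*Step 1: one time interval.* On $[t_0,t_0+\tau]$, freeze the mixture at time $t_0$ and put
$$w_i=\sigma_i/\rho_i,\qquad f_i=(\operatorname{div}\sigma_i+\xi_i\cdot\partial_k\sigma_i)/\rho_i .$$
Extend $\rho_i,w_i,f_i$ by zero for $k\notin I'$. The extensions of $w_i$ and $f_i$ are smooth.

We slice the $i$-th component into parallel affine sheets. For a small mesh $d$ and $\alpha=(i,j)$ with $j\in\mathbb Z$, put $k_\alpha(z)=jd+\xi_i\cdot z$ and
$$\theta_\alpha=c_d\,d\,\rho_i(z,k_\alpha),\qquad w_\alpha=w_i(z,k_\alpha),\qquad f_\alpha=f_i(z,k_\alpha),\qquad v_\alpha=v_i .$$
Only finitely many $\theta_\alpha$ are nonzero. Choose the constant $c_d=1-O(d)$ so that $\sum\theta_\alpha\le1$. Give the remaining volume fraction, which is $O(d)$, to one more sheet with $k_\alpha=f_\alpha=0$, $w_\alpha=0$ and $v_\alpha=v_*$.

By the chain rule, $\operatorname{div}(\theta_\alpha w_\alpha)=\theta_\alpha f_\alpha$. Proposition 3.2 therefore supplies sets $S_\alpha^n$ and fields $s_\alpha^n$. Define
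$$y_\alpha(t,z)=\operatorname{proj}_{I'}k_\alpha(z)+(t-t_0)f_\alpha(z).$$
For small $\tau$ these functions take values in $I'$. The set $S^n_\alpha$ can meet $\Gamma$ only if $i=0$ and $|jd|<\varepsilon/2$, and in that case $|y_\alpha|\le\varepsilon$.

Choose smooth cutoffs $0\le\zeta^n_\alpha\le1$ with disjoint supports, equal to $1$ near $S_\alpha^n$ and vanishing on $\Gamma$ whenever $S^n_\alpha\subset Z$. Put
$$y^n=\sum_\alpha\zeta_\alpha^ny_\alpha,\qquad s^n=\sum_\alpha s_\alpha^n .$$
Then $y^n$ has values in $I'$ and $|y^n|\le\varepsilon$ on $\Gamma$. The sets $S_\alpha^n$ exhaust $Z$ in measure, so $\partial_ty^n-\operatorname{div}s^n\to0$ in $L^2$.

Let $u^n=v_\alpha$ on $S_\alpha^n$. On the rest of $Z$, use a material $v\in V_+$ so close to $v_\circ$ that $\kappa(v)\|Dy^n\|_\infty^2\le1/n$. By (7), $u^n$ respects H(U) for $\tau,d$ small and $n$ large.

Now let $n\to\infty$, with $d\to0$ sufficiently slowly. Then $(y^n(t),u^n)$ generates the sum over $i$ of the images of $\rho_i(t_0)\otimes\delta_{v_i}$ under $k\mapsto k+(t-t_0)f_i$. By Taylor's formula, the function $\chi_\nu$ of the resulting distribution of $y^n(t)$ is
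$$\chi(t_0)+(t-t_0)\sum_i\rho_if_i+O(\tau^2)=\chi(t)-(t-t_0)\mathcal E(t_0)+O(\tau^2).\tag{9}$$

Off the sets $S^n_\alpha$ we have $s^n=0$ and $|a(t,z,Dy^n,u^n)|^2/\kappa(u^n)\le c/n$. Where $\theta_\alpha>0$, we have $Dy_\alpha=\xi_i+O(\tau)$ almost everywhere. Consequently the integrals
$$\int_{t_0}^{t_0+\tau}\!\!\int_Z\frac{|s^n-a(t,z,Dy^n,u^n)|^2}{\kappa(u^n)}\tag{10}$$
have limits whose sum over all the time intervals tends to $\mathcal D$ as $\tau\to0$.

*Step 2: joining the intervals.* Use $u^n$ on $[t_0+\tau^2,t_0+\tau]$. On $[t_0,t_0+\tau^2]$, use a control from Proposition 3.1 that steers the final value of the preceding $y^n$ towards the new value $y^n(t_0+\tau^2)$. On the first interval, start from $x_{0n}$.

By (9), the upper limits of the $L^1$-errors in these transitions add up to at most
$$\|\chi(0)-\chi_{\nu_0}\|_1+\|\mathcal E\|_1+O(\tau).$$

Let $x_n$ be the actual state starting from $x_{0n}$. Across a transition, $d_\varepsilon(x_n,y^n)$ increases by at most $|I'|$ times the transition error, because $d_\varepsilon$ is nonincreasing between states with the same control. Between transitions we use (2) and (10). Uniformly for $t$ outside the transitions, this gives
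$$\limsup_n d_\varepsilon(x_n(t),y^n(t))\le\tfrac14\mathcal D+|I'|\big(\|\mathcal E\|_1+\|\chi(0)-\chi_{\nu_0}\|_1\big)+o(1)\qquad(\tau\to0).$$

The transitions have total length $b\tau$, and $\|x_n-y^n\|_2^2\le4d_\varepsilon(x_n,y^n)+2\varepsilon^2|Z|$. Let first $n\to\infty$, then $\tau\to0$, and then let the mixture run through the sequence of Proposition 3.3. The measures of $(x_n,u_n)$ and $x_n(b)$ approach $\bar\mu$ and $\nu_b$. A diagonal argument completes the proof. *Q.E.D.*

We turn to the optimality conditions. A *multiplier* is a triple $(\Phi,\lambda,\alpha)$ with $\Phi\in\mathcal A$, $0\le\lambda\in C(T)$ and $\alpha\in\mathbb R_+^{j_0}$. With it we associate
$$\mathcal H=l+\lambda\gamma+L_\Phi,\qquad G^0=g_0^0+\sum_{j\ge1}\alpha_jg_j^0+\Phi(0),\qquad G^b=g_0^b+\sum_{j\ge1}\alpha_jg_j^b-\Phi(b).$$
Let $\mathcal H_*(t,z)$ be the infimum of $\mathcal H$ over $(k,\xi,v)\in I\times\mathbb R^N\times V$. Let $G^0_*(z)$ be the minimum of $G^0$ over $k\in[\underline x(z),\overline x(z)]$, and let $G_*^b(z)$ be the minimum of $G^b$ over $k\in I$. The dual functional is
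$$J^*(\Phi,\lambda,\alpha)=\iint\mathcal H_*\,dz\,dt+\int_Z(G_*^0+G_*^b)\,dz-\int_0^b\lambda r\,dt .$$

The functionals $J$ and $K_j$ extend linearly to relaxed processes. We call a relaxed process admissible if $K_j\le0$ for $j\ge1$ and $\nu_0$ is carried by $\{\underline x\le k\le\overline x\}$.

**THEOREM 3.5** *Assume H(a), H(U), H(l), H(C) and $N\ge3$. Then*
$$\inf(1)=\min\{J:\text{ admissible relaxed processes}\}=\sup J^*.\tag{11}$$
*An admissible pair $(x,u)$ is globally optimal if and only if, for every $\varepsilon>0$, some multiplier satisfies the minimum principle*
$$\iint\big(\mathcal H(t,z,x,Dx,u)-\mathcal H_*\big)\,dz\,dt\le\varepsilon,\tag{12}$$
*the transversality condition*
$$\int_Z\big(G^0(z,x(0))-G_*^0\big)\,dz+\int_Z\big(G^b(z,x(b))-G_*^b\big)\,dz\le\varepsilon,\tag{13}$$
*and the slackness condition*
$$\int_0^b\lambda\Big(r-\int_Z\gamma(u)\,dz\Big)dt-\sum_{j\ge1}\alpha_jK_j(x)\le\varepsilon.\tag{14}$$

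*Proof* The relaxed minimum exists by compactness, and it is at most $\inf(1)$.

For the reverse inequality, mix a relaxed minimizer with a small multiple of the strictly admissible pair from H(C). The resulting process has $K_j<0$ for $j\ge1$. Generate its initial measure by functions $x_{0n}$, and truncate them to $[\underline x,\overline x]$. The truncation changes them by $o(1)$ in $L^1$, so they still generate the same measure. Theorem 3.4 gives pairs that are admissible for large $n$ and whose costs converge to the cost of the process. This proves the first equality in (11).

Let $X$ be the convex set of all triples of Young measures $(\mu,\nu_0,\nu_b)$ with $\langle\kappa|\xi|^2,\mu\rangle<\infty$ and with $\nu_0$ carried by $\{\underline x\le k\le\overline x\}$. For a multiplier, define on $X$
$$\mathcal L=\langle\mathcal H,\mu\rangle+\langle G^0,\nu_0\rangle+\langle G^b,\nu_b\rangle-\int_0^b\lambda r\,dt .$$
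This is affine in the triple and affine in the multiplier. The lower semicontinuity and coercivity of $L_\Phi$ show that its sublevel sets in $X$ are compact.

The supremum of $\mathcal L$ over multipliers equals $J$ on admissible relaxed processes, and it is $+\infty$ elsewhere. The infimum of $\mathcal L$ over $X$ is $J^*$, by a measurable selection of pointwise almost minimizers. The minimax theorem now gives the second equality in (11).

Finally, the left sides of (12), (13) and (14) are nonnegative. By (3), their sum is $J(x,u)-J^*(\Phi,\lambda,\alpha)$. The criterion therefore follows from (11). *Q.E.D.*

The same duality decides approximate controllability between fixed endpoints.

**THEOREM 3.6** *Assume H(a), H(U) and $N\ge3$. Let $x_0,x_1:Z\to I$ be measurable, and let $\mathcal R(x_0)$ be the $L^2$-closure of the set of states reachable from $x_0$ at time $b$. Then $x_1\in\mathcal R(x_0)$ if and only if*
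$$\int_Z\Phi(0,z,x_0)\,dz\le\int_Z\Phi(b,z,x_1)\,dz+\int_0^b\lambda r\,dt\tag{15}$$
*for all $\Phi\in\mathcal A$ and $0\le\lambda\in C(T)$ such that $L_\Phi+\lambda\gamma\ge0$ everywhere. In particular, $\mathcal R(x_0)$ is convex.*

*Proof* Necessity follows from (3). For sufficiency, apply (11) with $j_0=0$, $\underline x=\overline x=x_0$ and $J=\|x(b)-x_1\|_1$. It suffices to prove that $J^*\le0$ for every multiplier.

Here $\mathcal H_*$ is continuous. Indeed, it is an infimum of continuous functions, and it is also the minimum of a lower semicontinuous function over the compact set $I\times\widehat{\mathbb R}^N\times V$.

Take a smooth function $\psi(t,z)$ with $\mathcal H_*-\eta\le\psi\le\mathcal H_*$. Then (15) applies to $\Phi-\int_0^t\psi$. Since $G_*^b\le-\Phi(b,z,x_1)$, it gives $J^*\le\eta b|Z|$, and $\eta>0$ is arbitrary.

Each inequality (15) defines a convex set of targets $x_1$, because $\Phi$ is concave in $k$. Hence $\mathcal R(x_0)$ is convex. *Q.E.D.*

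**Remarks.**

(1) The first order conditions of [14, theorem 4.1] are not sufficient, contrary to what is stated there. Let $(\lambda_1,e_1)$ be the first Dirichlet eigenpair of $-\Delta$. Take $a=(2+\sin u)\xi$ and $l=(t-b/2)e^{2\lambda_1t}e_1(z)\,x$. At $(x,u)=(0,0)$, the adjoint state that vanishes at time $b$ also vanishes at time $0$, and $Dx=0$. So all the conditions of that theorem hold. But for a small constant $u\ne0$ and a small $\eta>0$, one of the initial values $\pm\eta e_1$ has negative cost.

(2) Formally, an exact version of (12) contains the classical conditions, with adjoint state $p=\Phi_k(t,z,x(t,z))$. Stationarity in $k$ and $\xi$ gives $-\partial_tp=\operatorname{div}(a_\xi^TDp)+l_k$. Minimality in $v$ says that $u$ minimizes $l+\lambda\gamma-a\cdot Dp$. Sufficiency comes from minimizing jointly and globally in $(k,\xi,v)$. We do not assert that the supremum in (11) is attained, or that (1) has a classical minimizer.

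(3) The insulator in H(a)(d) cannot be dropped from Theorem 3.4. If $\kappa\ge\kappa_0>0$, the states are precompact in $L^2(T\times Z)$, so a mixture of two different states is never a limit. On the other hand, the value (11) is, by the definition of a control, the limit as $\kappa_0\downarrow0$ of the values under the restriction $\kappa(u)\ge\kappa_0$.

## 4. AN EXAMPLE

Consider heat conduction with a bounded scalar conductivity and a bound on the amount of conductor in use at each time:
$$\partial_tx=\operatorname{div}(uDx),\qquad x|_\Gamma=0,\qquad0<\operatorname{ess\,inf}u\le u\le1,\qquad\|u(t)\|_1\le r(t).\tag{16}$$
Here $V=[0,1]$, $a=v\xi$ and $\kappa(v)=\gamma(v)=v$. So H(a) holds, and H(U) holds for continuous $r>0$.

As in [14], impose $\|x(0)\|_2\le r_1$ and $\|x(b)\|_2\le r_2$ with $r_1,r_2>0$, and also require $|x(0)|\le M$. Then H(C) holds, because $x=0$ satisfies the two integral constraints strictly. The minimization in $\xi$ is explicit:
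$$\inf_\xi L_\Phi=\Phi_t-v\,\frac{|D\Phi_k|^2}{4|\Phi_{kk}|}.$$
Theorems 3.5 and 3.6 therefore give the following.

**THEOREM 4.1** *Let $N\ge3$ and assume H(l). For system (16) with these endpoint constraints, (11) holds and (12)–(14) characterize global optimality, with*
$$\mathcal H_*=\min_{k\in I,\ 0\le v\le1}\Big[\,l+\Phi_t+v\Big(\lambda-\frac{|D\Phi_k|^2}{4|\Phi_{kk}|}\Big)\Big].$$
*For measurable $x_0,x_1:Z\to I$, system (16) can be steered from $x_0$ arbitrarily close to $x_1$ in time $b$ if and only if (15) holds for all $\Phi\in\mathcal A$ and $0\le\lambda\in C(T)$ with*
$$\Phi_t\ge\Big(\frac{|D\Phi_k|^2}{4|\Phi_{kk}|}-\lambda\Big)^+ .$$

The same system shows that the restriction on the dimension is needed.

**THEOREM 4.2** *Let $N=2$. Consider (16) with $r=|Z|$ and with $|x(0)|\le2$ as the only endpoint constraint. There are smooth $l,g_0^0,g_0^b$ for which*
$$\sup J^*\le0<\inf J .$$

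*Proof* We may assume that the closure of a square $Q=(0,d)^2$ lies in $Z$. Let $\theta_+(z_1)$ be a nonconstant affine function with values in $(0,1)$ on $[0,d]$, and put $\theta_-=1-\theta_+$. Let $\varphi_\pm$ be first nonconstant Neumann eigenfunctions of $-(\theta_\pm\varphi')'=\lambda_\pm\theta_\pm\varphi$ on $(0,d)$. Their derivatives have no zeros in $(0,d)$. For small $\eta>0$ put
$$x_+=1+\eta e^{-\lambda_+t}\varphi_+(z_1),\qquad x_-=-1+\eta e^{-\lambda_-t}\varphi_-(z_1)+\eta e^{-\pi^2t/d^2}\cos(\pi z_2/d).$$

These functions solve $\theta_\pm\partial_tx_\pm=\operatorname{div}(\theta_\pm Dx_\pm)$ in $Q$, with zero normal derivative. Moreover, at every point of $T\times Q$,
$$Dx_+\text{ and }Dx_-\text{ are linearly independent},\qquad\partial_tx_\pm\ne\Delta x_\pm.\tag{17}$$

Define $\mu$ to be $\sum_\pm\theta_\pm\delta_{(x_\pm,Dx_\pm,1)}$ over $Q$ and $\delta_{(0,0,0)}$ elsewhere. With the corresponding endpoint measures, this is a relaxed process, and equality holds in (4).

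Extend $x_\pm\mp1$ smoothly with compact support in $Z$ and with size $O(\eta)$. Take $\zeta\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$, and choose a smooth $\Phi$ with
$$\Phi_k=-k+2\sum_\pm\zeta(k\mp1)\,(x_\pm\mp1).$$
For small $\eta$ we have $\Phi\in\mathcal A$. The field $\xi^*=-D\Phi_k/(2\Phi_{kk})$ equals $Dx_\pm$ for $k$ near $x_\pm$.

Let $\psi\ge0$ be smooth and positive exactly on $Q$. Set $g_0^0=-\Phi(0)$, $g_0^b=\Phi(b)$ and
$$l=-\Phi_t+v|\Phi_{kk}||\xi^*|^2+\psi\,\big[(k-x_+)^2(k-x_-)^2+1-v\big].$$
By (3),
$$J(x,u)=\iint u|\Phi_{kk}|\,|Dx-\xi^*|^2+\psi\,\big[(x-x_+)^2(x-x_-)^2+1-u\big]\ge0.\tag{18}$$
The same computation shows that $\mu$ has cost $0$. Weak duality holds in every dimension, so $\sup J^*\le0$.

Suppose that $J(x_n,u_n)\to0$, and let $\chi_n=1_{\{x_n>0\}}$. On $T\times Q$, identity (18) shows that $1-u_n$,
$$x_n-\chi_nx_+-(1-\chi_n)x_-\qquad\text{and}\qquad\sqrt{u_n}\,Dx_n-\chi_nDx_+-(1-\chi_n)Dx_-$$
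all tend to zero in $L^2$. For every smooth $F(t,z,k)$, the local form of (3) reads
$$\partial_t[F(t,z,x_n)]-\operatorname{div}(F_k\,u_nDx_n)=F_t-u_nDx_n\cdot(DF_k+F_{kk}Dx_n).$$

Apply this with $F=\zeta(k-1)$ and with $F=\zeta(k\mp1)(k-x_\pm)$. Fix $1<p<3/2$, so that $L^1$ embeds in $W^{-1,p}((0,b)\times Q)$. We find that the following three expressions tend to zero in $W^{-1,p}$:
$$
\begin{gathered}
\partial_t\chi_n,\\
Dx_+\cdot D\chi_n-\chi_n(\partial_tx_+-\Delta x_+),\\
Dx_-\cdot D\chi_n+(1-\chi_n)(\partial_tx_--\Delta x_-).
\end{gathered}\tag{19}
$$

By (17), all first derivatives of $\chi_n$ are then precompact in $W^{-1,p}_{\rm loc}$. Nečas' inequality on balls,
$$\|w\|_p\le c\big(\|w\|_{W^{-1,p}}+\|\nabla_{t,z}w\|_{W^{-1,p}}\big),$$
shows that a subsequence of $\chi_n$ converges in $L^p_{\rm loc}$.

The limit takes only the values $0$ and $1$. By (19) its gradient is locally bounded, so it is constant. By (17), the constant $1$ contradicts the second line of (19), and the constant $0$ contradicts the third. Hence $\inf J>0$. *Q.E.D.*
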